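# All poles of the zeta function and the Bernstein–Sato polynomial of multiple-layered neural networks with linear units

Claude

*Autonomous unpublished manuscript*

**Keywords:** Singular learning theory; Zeta function; Bernstein–Sato polynomial; Multiple-layered neural networks with linear units

**Abstract.** The learning coefficient λ and its order θ describe the largest pole of the zeta function of a learning model. Aoyagi determined them for linear networks of any depth. In this paper we determine every pole and its order, for all depths, widths and true ranks. Our formula is an upper bound for every smooth prior, and it is exact, at all poles simultaneously, for a generic prior. It therefore gives the exact power of the logarithm at every order of the asymptotic expansion of the partition function. We also compute the Bernstein–Sato polynomial of the ideal that defines the true parameters, with all multiplicities. Its roots are negative integers, and the largest is −2λ with multiplicity θ. The known formula for (λ, θ) is thus the first term of each result.

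## 1. Introduction

Layered neural networks are singular models: their true parameters form a variety with singularities, on which the Fisher information matrix degenerates. Let $K(w)$ be the Kullback function of such a model and let $\varphi(w)$ be a prior density. Its Bayesian behavior is studied through the zeta function and the partition function

$$\zeta_\varphi(z)=\int K(w)^z\varphi(w)\,dw,\qquad Z_\varphi(n)=\int e^{-nK(w)}\varphi(w)\,dw .$$

Let $-\lambda$ be the largest pole of $\zeta_\varphi$ and $\theta$ its order. Watanabe (2001, 2009) showed that the normalized free energy for $n$ samples is $\lambda\log n-(\theta-1)\log\log n+O_p(1)$.

The other poles determine how fast $Z_\varphi(n)$ approaches its leading term. For example, let $K=\|A^{(1)}A^{(2)}A^{(3)}\|^2$ with $3\times3$ matrices. Here $\lambda=3$ and $\theta=1$, so the leading term is a multiple of $n^{-3}$. We shall see that the next pole is $-7/2$ and has order four for a generic prior. The relative error is then of exact order $n^{-1/2}(\log n)^3$, whereas it is $O(n^{-1})$ in a regular model.

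A resolution of singularities gives only candidates for the higher poles and bounds for their orders. The charts contribute with one sign at the largest pole, but they can cancel at the others.

Aoyagi and Watanabe (2005) obtained $(\lambda,\theta)$ for products of two matrices, and Aoyagi (2024) did so for any number of matrices. Pepin Lehalleur and Rimányi (2024) identified $2\lambda$ with the codimension of the set of true parameters and expressed it by a quadratic integer program. Treisman (2026) treated the local coefficients of two-matrix products. The closest work is that of Tian (2026) on Gaussian priors and true rank zero. It describes $(\lambda,\theta)$ by a rule for filling ladders of integers and relates $\theta-1$ to the dimension of a Grassmannian. It also computes the leading constant for complex weights, and for real weights when $\theta\le2$. These results all concern the largest pole.

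The algebraic counterpart of the set of poles is the Bernstein–Sato polynomial, which entered learning theory with Watanabe (2001). It is known for maximal minors (Lőrincz, Raicu, Walther, & Weyman, 2017) and for semi-invariants of quivers of type A (Sugiyama, 2010). We know of no earlier general formula for the entries of a matrix product.

The aim of this paper is to find all poles with their orders, and the whole Bernstein–Sato polynomial, for linear networks. Section 2 collects the known tools. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Zeta function and Bernstein–Sato polynomial

For a matrix $C$, we write $\|C\|$ for its Frobenius norm and $\langle C\rangle$ for the ideal generated by its entries.

**Lemma 1** (Bernstein, 1972; Arnold, Gusein-Zade, & Varchenko, 1988, Chapter 7). *Let $K\ge0$ be a nonzero real polynomial. Then $K^z$ extends meromorphically to $z\in\mathbf C$ as a tempered distribution, with poles at negative rational numbers. For $\varphi\in C_c^\infty$, the function $Z_\varphi(n)$ has an asymptotic expansion in terms $n^{-\alpha}(\log n)^q$.*

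We have $\Gamma(-z)\zeta_\varphi(z)=\int_0^\infty n^{-z-1}Z_\varphi(n)\,dn$ for small negative $z$. Hence the order of the pole at $-\alpha$ is one more than the highest power of $\log n$ that accompanies $n^{-\alpha}$.

**Definition 1.** For a nonconstant complex polynomial $g$, let $b_g(z)$ be the monic polynomial of least degree such that $b_g(z)g^z=P(z)g^{z+1}$ for some differential operator $P(z)$ with coefficients polynomial in the variables and in $z$. For an ideal $I=\langle F_1,\dots,F_q\rangle$, put

$$b_I(z)=b_g(z)/(z+1),\qquad g=v_1F_1+\dots+v_qF_q,$$

where the $v_i$ are new variables.

By Mustață (2022, Theorem 1.1), this is the Bernstein–Sato polynomial of $I$ in the sense of Budur, Mustață, and Saito (2006).

**Lemma 2** (Budur et al., 2006, Theorem 5 and Sections 2.4–2.5). *The polynomial $b_I$ is independent of the generators. It is the least common multiple of the local polynomials at the zeros of $I$, and these are preserved by étale coordinate changes and by adding unused variables. For new variables $y_1,\dots,y_\rho$, we have $b_{I+\langle y\rangle}(z)=b_I(z+\rho)$.*

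**Definition 2.** Write a positive definite $m\times m$ matrix as $S=TT^{\top}$, with $T=T(S)$ lower triangular and positive on the diagonal. For $x\in\mathbf C^m$, define the spherical function

$$\psi_x(S)=\int_{O(m)}\prod_{i=1}^mT_{ii}(OSO^\top)^{\,i-1-x_i}\,dO .$$

Also put $\omega(u)=u\tan(\pi u/2)$.

**Lemma 3** (Faraut & Korányi, 1994, Chapters VII and XIV). *The function $\psi_x$ is symmetric in $x$, and for invertible $C$,*

$$\int_{O(m)}\psi_x(COSO^\top C^\top)\,dO=\psi_x(CC^\top)\psi_x(S).\tag{1}$$

*There is a constant $c_m\neq0$ such that, for every $\alpha>m-1$,*

$$e^{-\operatorname{tr}S}=c_m\int_{\operatorname{Re}x_i=\alpha}\psi_x(S)\prod_i\Gamma\Big(\frac{x_i-m+1}2\Big)\prod_{i<j}\omega(x_i-x_j)\,dx.\tag{2}$$

For large $\alpha$, Eq. (2) is the spherical inversion formula for $e^{-\operatorname{tr}S}$ times a large power of $\det S$, whose transform is the gamma integral of the cone. The other values of $\alpha$ follow by moving all contours together, since $|\psi_x|\le\psi_{\operatorname{Re}x}$.

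Cohomology is taken with complex coefficients. For a vector bundle $V$ with Chern roots $\alpha_1,\dots,\alpha_v$, put $\chi_V(u)=\prod_j(u-\alpha_j)$.

**Lemma 4** (see Fulton & Pragacz, 1998). *Let $\pi$ be the Grassmann bundle of rank $q$ quotients of $V$ over a smooth projective variety; it is empty if $q>v$. Let $t_1,\dots,t_q$ be the Chern roots of the universal quotient. Over the cohomology of the base, the cohomology of the bundle is free of rank $\binom vq$, and it is generated by the symmetric polynomials in $t$. For such a polynomial $G$,*

$$\pi_*G(t)=\sum_{\operatorname{Card}\mathcal I=q}\frac{G(\alpha_{\mathcal I})}{\prod_{i\in \mathcal I,j\notin \mathcal I}(\alpha_i-\alpha_j)}=\frac1{q!}\oint G(u)\frac{\prod_{i\ne j}(u_i-u_j)}{\prod_i\chi_V(u_i)}\prod_i\frac{du_i}{2\pi\sqrt{-1}} .$$

*The last integral means the coefficient of $(u_1\cdots u_q)^{-1}$ in the expansion at infinity.*

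## 3. Multiple-layered neural networks with linear units

Let $w=(A^{(1)},\dots,A^{(L)})$, where $A^{(s)}$ is a real $H^{(s)}\times H^{(s+1)}$ matrix. The model is $Y=\prod_{s=1}^LA^{(s)}X+(\text{standard Gaussian noise})$. We assume that $\Sigma=E[XX^\top]$ is finite and positive definite. Let $B=\prod_sA^{*(s)}$ be the true matrix, and let $r$ be its rank. The Kullback function and the ideal of true parameters are

$$K(w)=\frac12\Big\|\Big(\prod_{s=1}^LA^{(s)}-B\Big)\Sigma^{1/2}\Big\|^2,\qquad I=\Big\langle\prod_{s=1}^LA^{(s)}-B\Big\rangle\subset\mathbf C[w].$$

A zero of $K$ is called *deepest* if every factor has rank $r$.

**Definition 3.** Put $\rho=r(H^{(1)}+H^{(L+1)}-r)$ and $M^{(s)}=H^{(s)}-r$. Let $m=\min_sM^{(s)}$. Delete one entry equal to $m$ from $M^{(1)},\dots,M^{(L+1)}$, and call the others $d_1,\dots,d_L$. Let

$$\mathcal E=\{e\in\mathbf Z_{\ge0}^L\mid e_1+\dots+e_L=m\}.$$

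For $e\in\mathcal E$, define

$$\mu_k(e)=\operatorname{Card}\{j\mid d_j\le k<d_j+e_j\},\qquad c(e)=\rho+\sum_kk\,\mu_k(e)-\binom m2,$$

$$\delta(e)=\sum_{j=1}^L\sum_{i\ge0}\mu_{d_j+e_j+2i}(e),\qquad \delta_0(e)=\sum_{j=1}^L\mu_{d_j+e_j}(e).$$

For an integer $N$, with $\max\emptyset=0$, define

$$\theta_N=\max\{1+\delta(e)\mid N-c(e)\in\{0,2,4,\dots\}\},\qquad \beta_N=\max\{1+\delta_0(e)\mid c(e)=N\}.$$

Apart from the shift by $\rho$, the function $c$ is the objective function of Pepin Lehalleur and Rimányi (2024), in the form used by Tian (2026).

**Theorem 1.**

*(1) For every $\varphi\in C_c^\infty$, the poles of $\zeta_\varphi$ lie at points $-N/2$ with $N$ a positive integer, and the order at $-N/2$ is at most $\theta_N$. Equivalently,*

$$Z_\varphi(n)\sim\sum_Nn^{-N/2}\sum_{q=0}^{\theta_N-1}a_{N,q}(\varphi)(\log n)^q .$$

*(2) Let $U$ be any closed ball centered at a deepest zero, and let $\varphi_0\in C_c^\infty$. For a dense $G_\delta$ set of smooth functions $\varphi_1$ supported in $U$, the order of $\zeta_{\varphi_0+\varphi_1}$ at $-N/2$ is exactly $\theta_N$ for every $N$.*

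**Theorem 2.** *We have*

$$b_I(z)=\prod_N(z+N)^{\beta_N}.$$

**Remark 1.** Every order is at most $m(L-1)+1$. For $N\ge\max_ec(e)$, the order $\theta_N$ depends only on the parity of $N$. Up to the shift by $\rho$, both theorems are invariant under permutations of the widths.

**Example 1.** If $r=0$ and $m=1$, then $\theta_N=\operatorname{Card}\{j\mid N-d_j\in\{0,2,\dots\}\}$ and $b_I(z)=\prod_j(z+d_j)$. This agrees with the elementary case of scalar $\Sigma$ and a standard Gaussian prior. There $K$ is a multiple of a product of independent chi-square variables, and $\zeta_\varphi$ has the poles of $\prod_j\Gamma(z+d_j/2)$.

**Example 2.** Let $r=0$ and $L\ge3$, and let all widths be $3$. Up to permutation there are three vectors $e$.

| $e$ | $c(e)$ | $\delta(e)$ | $\delta_0(e)$ |
|---|---|---|---|
| $(1,1,1,0,\dots)$ | $6$ | $3L-9$ | $3L-9$ |
| $(2,1,0,\dots)$ | $7$ | $2L-3$ | $2L-3$ |
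| $(3,0,\dots)$ | $9$ | $2L-2$ | $L-1$ |

The generic order is $3L-8$ at $-3,-4,-5,\dots$. It is $2L-2$ at $-7/2$, and $2L-1$ at $-9/2,-11/2,\dots$. Moreover,

$$b_I(z)=(z+6)^{3L-8}(z+7)^{2L-2}(z+9)^L.$$

The largest pole gives back the main theorem of Aoyagi (2024), which we restate in our notation. If $m=0$, then $2\lambda=\rho$ and $\theta=1$.

**Theorem 3** (Aoyagi, 2024). *Let $m\ge1$, and let $\varphi\ge0$ be positive at a deepest zero. Choose the $m$ smallest terms from the $L$ sequences $d_j,d_j+1,\dots$. Let $k_0$ be the largest value chosen, let $a$ be the number of times it is chosen, and put $\ell=\operatorname{Card}\{j\mid d_j\le k_0\}$. Then*

$$2\lambda=\rho+\frac{\big(m+\sum_{d_j\le k_0}d_j\big)^2+a(\ell-a)}{2\ell}-\frac{m^2+\sum_{d_j\le k_0}d_j^2}2,\qquad\theta=a(\ell-a)+1 .$$

Indeed, these choices are exactly the minimizers of $c$. Among the $\ell$ indices with $d_j\le k_0$, the number $d_j+e_j$ equals $k_0+1$ for $a$ indices and $k_0$ for the rest. This gives the stated value of $c(e)$, and $\delta(e)=\delta_0(e)=a(\ell-a)$. The order is attained by $\varphi$ itself, because $|Z_{\varphi_1}|\le\text{const}\cdot Z_\varphi$ when $\varphi_1$ is supported near the deepest zero. Theorem 2 then shows that the largest root of $b_I$ is $-2\lambda$, with multiplicity $\theta$.

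## 4. Proof of main theorems

**Step 1. Reduction to rank zero.**

The next lemma refines the block elimination of Aoyagi (2024, Theorem 3). For the higher poles we need an equality of functions as well as one of ideals.

**Lemma 5.** *Near any zero $w^*$ of $K$ there are analytic coordinates $(y,C^{(1)},\dots,C^{(L)},v)$, with $y\in\mathbf R^\rho$ and $C^{(s)}$ of size $M^{(s)}\times M^{(s+1)}$, such that*

$$K=\|y\|^2+\Big\|\prod_sC^{(s)}\Big\|^2 .$$

*Near any complex zero of $I$ there are étale coordinates of the same shape with $I=\langle y\rangle+\langle\prod_sC^{(s)}\rangle$. At a deepest zero, all $C^{(s)}$ vanish.*

**Proof.** After linear changes of $A^{(1)}$ and $A^{(L)}$, we have $K=\|A-B\|^2$, where $A=\prod_sA^{(s)}$ and $B=\operatorname{diag}(B_1,O)$ with $B_1$ invertible of size $r$.

In layer $s$, consider the span of the first $r$ columns of $A^{*(s)}\cdots A^{*(L)}$ and the kernel of the first $r$ rows of $A^{*(1)}\cdots A^{*(s-1)}$. These subspaces are complementary, and the $A^{*(s)}$ respect them. After a change of hidden bases, each $A^{*(s)}$ is therefore block diagonal with an invertible upper left block.

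For $F=\begin{pmatrix}F_1&F_2\\F_3&F_4\end{pmatrix}$, put $\sigma(F)=F_4-F_3F_1^{-1}F_2$. Block triangular factorization gives

$$\sigma(FF')=\sigma(F)\,(1+F_3'F_1'^{-1}F_1^{-1}F_2)^{-1}\sigma(F').$$

Hence $\sigma(A)=\prod_sC^{(s)}$, where $C^{(s)}=G^{(s)}\sigma(A^{(s)})$ and $G^{(s)}=1+O(\|w-w^*\|^2)$ is rational. At $w^*$, the differential of $C^{(s)}$ is that of the lower right block of $A^{(s)}$.

Put $y=(A_1-B_1,A_2,A_3)$. Its differential at $w^*$ involves only the other blocks. It is surjective, as one sees by varying $A^{(1)}_1$, $A^{(L)}_2$ and $A^{(1)}_3$. So $(y,C)$ is part of a coordinate system, and $I=\langle y\rangle+\langle\sigma(A)\rangle$. This argument also works at complex zeros.

Finally,

$$K=\|y\|^2+\|\sigma(A)+A_3A_1^{-1}A_2\|^2,\qquad A_3A_1^{-1}A_2=O(\|y\|^2),$$

and $\sigma(A)=O$ at $w^*$. Thus $K-\|\sigma(A)\|^2=y^\top\Theta y$ for an analytic symmetric matrix $\Theta$ with $\Theta(w^*)=1$. Replace $y$ by $\Theta^{1/2}y$. □

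If $m=0$, then $K=\|y\|^2$ locally, and both theorems are classical. Let $m\ge1$, and suppose that the theorems hold for $K_0=\|\prod_sC^{(s)}\|^2$.

By a partition of unity and Laplace's method in $y$, the function $Z_\varphi(n)$ is an asymptotic sum of terms $n^{-\rho/2-i}\int e^{-nK_0}\varphi_i\,dC$, with $i\ge0$ and $\varphi_i\in C_c^\infty$. Since $\theta_{N-2}\le\theta_N$, this gives Theorem 1(1) for $K$. Densities of product form in $(y,C,v)$, constant in $y$ near $0$, show that each order $\theta_N$ is attained in $U$. Once each order is attained, the functions $\varphi_1$ that fail for a given $N$ form a closed affine hyperplane, and Theorem 1(2) follows from Baire's theorem. Theorem 2 for $I$ follows from Lemma 2, because the polynomial of a homogeneous ideal equals its local polynomial at the origin.

From now on, $r=0$, $m\ge1$ and $K=\|\prod_sA^{(s)}\|^2$. Transposing the product if necessary, fix $s_0\le L$ with $H^{(s_0)}=m$, and put $S_0=A^{(s_0)}A^{(s_0)\top}$. Let $\Lambda$ be the ring of complex symmetric polynomials in $x_1,\dots,x_m$. For $p\in\Lambda$, let $p(S_0)$ be its value at the eigenvalues of $S_0$, and put

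$$\varphi_p(w)=p(S_0)e^{-\|w\|^2}.$$

**Step 2. Reduction to a contour integral.**

**Lemma 6.** *For every polynomial $F(w)$ there is $p\in\Lambda$ such that $Fe^{-\|w\|^2}$ and $\varphi_p$ have the same zeta function.*

**Proof.** We use induction on $\deg F$. By averaging, we may assume that $F$ is invariant under $\prod_sO(H^{(s)})$. By the first fundamental theorem of invariant theory (Weyl, 1939), $F$ is then a polynomial in traces along closed walks on the vertices $1,\dots,L+1$. A step $s\to s+1$ contributes $A^{(s)}$, and the reverse step contributes $A^{(s)\top}$.

For $2\le s\le L$, the action $(A^{(s-1)},A^{(s)})\mapsto(A^{(s-1)}G,G^{-1}A^{(s)})$ preserves $K$. Its generators are linear vector fields, and they send $\|w\|^2$ to twice the entries of

$$\Delta_s=A^{(s-1)\top}A^{(s-1)}-A^{(s)}A^{(s)\top}.$$

Integration by parts, for $\operatorname{Re}z>1$, therefore replaces an entry of $\Delta_s$ times a polynomial $F'$ by a polynomial of degree at most $\deg F'$ that is independent of $z$. So, up to terms of lower degree, we may exchange the detours $s\to s+1\to s$ and $s\to s-1\to s$.

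If a walk visits at least three vertices, these exchanges remove its highest vertex. A walk on one edge can be moved to an adjacent edge. Thus every trace becomes some $\operatorname{tr}S_0^k$. □

The functions $Fe^{-\|w\|^2}$ are dense in the Schwartz space, and so is $C_c^\infty$. By Lemmas 1 and 6, the maximal order of a given pole over $C_c^\infty$ equals its maximal order over the $\varphi_p$. Since $K$ is homogeneous, supports can be shrunk to any ball around the origin without changing orders. Moreover, $\zeta_{K\varphi}(z)=\zeta_\varphi(z+1)$. For Theorem 1 it therefore suffices to prove the following two statements.

(A) For every $p$, all poles of $\zeta_{\varphi_p}$ have the form $-N/2$, with order at most $\theta_N$.

(B) For every $e\in\mathcal E$, some $\zeta_{\varphi_p}$ has a pole of order at least $1+\delta(e)$ at $-c(e)/2$.

We use the fact that spherical transforms are multiplicative on products of random matrices, as Kieburg and Kösters (2019) did for complex matrices. Put

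$$\gamma(u)=\Gamma\Big(\frac{u-m+1}2\Big)\prod_{j=1}^L\Gamma\Big(\frac{d_j-u}2\Big).$$

**Lemma 7.** *There is a linear bijection $p\mapsto f$ of $\Lambda$ such that*

$$Z_{\varphi_p}(n)=\int_{\operatorname{Re}x_i=m-1/4}f(x)\,n^{\frac12\left(\binom m2-\sum_ix_i\right)}\prod_i\gamma(x_i)\prod_{i<j}\omega(x_i-x_j)\,dx.\tag{3}$$

**Proof.** Regard the weights as independent $N(0,1/2)$ variables. Let $W_d=GG^\top$ for an $m\times d$ matrix $G$ of such variables, with $d\ge m$. In the Bartlett decomposition $W_d=TT^\top$, the entries of $T$ are independent. Those below the diagonal are centered normal, and $T_{ii}^2$ is a gamma variable of shape $(d-i+1)/2$.

The polynomial $p(TT^\top)$ is unchanged when a column of $T$ changes sign. Its average over the off-diagonal entries is therefore a polynomial in the $T_{ii}^2$, with the same top-degree part as $p$. Hence, for $\operatorname{Re}x_i<d$,

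$$E[p(W_d)\psi_x(W_d)]=\tilde p(x)\prod_i\frac{\Gamma((d-x_i)/2)}{\Gamma((d-i+1)/2)},\tag{4}$$

where $\tilde p$ is a polynomial with the same top-degree part as $p(-x/2)$. It is symmetric because $\psi_x$ is. So $p\mapsto\tilde p$ is a bijection of $\Lambda$.

Put $A_-=A^{(1)}\cdots A^{(s_0-1)}$, $A_+=A^{(s_0)}\cdots A^{(L)}$, $S_-=A_-^\top A_-$ and $S_+=A_+A_+^\top$. Then $K=\operatorname{tr}S$ for $S=S_+^{1/2}S_-S_+^{1/2}$. The matrix $S_-$ is independent of $(S_0,S_+)$, and its law is invariant under orthogonal conjugation. By (1),

$$E[p(S_0)\psi_x(S)]=E[\psi_x(S_-)]\;E[p(S_0)\psi_x(S_+)].$$

Let $C$ be a fixed matrix with $m$ rows and rank $m$, and let $G$ be a Gaussian matrix with $d$ columns. Then $CGG^\top C^\top$ has the law of $(CC^\top)^{1/2}W_d(CC^\top)^{1/2}$. By (1) again, each outer factor of $A_+$ or $A_-^\top$ can be integrated out, and it contributes $E\psi_x(W_d)$. Each $d_j$ occurs once. By (4), with $\tilde p$ taken for $d=H^{(s_0+1)}$,

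$$E[p(S_0)\psi_x(S)]=\text{const}\cdot\tilde p(x)\prod_{i,j}\Gamma\Big(\frac{d_j-x_i}2\Big).$$

Now apply (2) to $nS$ with $\alpha=m-1/4$, and use $\psi_x(nS)=n^{(\binom m2-\sum x_i)/2}\psi_x(S)$. Fubini's theorem applies because $|\psi_x|\le\psi_{\operatorname{Re}x}$ and $\alpha<d_j$. This gives (3), with $f$ a fixed nonzero multiple of $\tilde p$. □

**Step 3. The residues as integrals over projective varieties.**

Call a sequence $\mu=(\mu_k)_{k\ge m}$ of nonnegative integers with sum $m$ a *pattern*, and put $c(\mu)=\sum_kk\mu_k-\binom m2$. Each $\mu(e)$ is a pattern, but there are others. In $\operatorname{Re}u>m-1$, the function $\gamma$ has no zeros. Its poles there are at integers $k$, with order

$$p_k=\operatorname{Card}\{j\mid k-d_j\in\{0,2,4,\dots\}\}.$$

The following varieties are a version, graded by parity, of the convolution varieties of the affine Grassmannian (Mirković & Vilonen, 2007).

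**Definition 4.** Let $\mathcal M$ be the $\mathbf C[\tau]$-module spanned by the monomials $\tau^k\xi_j$ with $1\le j\le L$ and $k\ge d_j$. Give $\tau^k\xi_j$ degree $k$, and let $\mathcal M_{>k}$ be the span of the monomials of degree greater than $k$. Call a subspace *split* if it is the sum of its even and odd parts. For a pattern $\mu$, let $\mathcal X_\mu$ be the set of chains of split submodules

$$\mathcal M=\mathcal N_{m-1}\supset\mathcal N_m\supset\mathcal N_{m+1}\supset\cdots$$

such that $\mathcal N_k\supset\tau\mathcal N_{k-1}+\mathcal M_{>k}$, and such that $Q_k=\mathcal N_{k-1}/\mathcal N_k$ has dimension $\mu_k$ and is purely of the parity of $k$.

Given $\mathcal N_{k-1}$, choosing $\mathcal N_k$ amounts to choosing a $\mu_k$-dimensional quotient of the space $V_k$, defined as the part of parity $k$ of $\mathcal N_{k-1}/(\tau\mathcal N_{k-1}+\mathcal M_{>k})$. Since $\mathcal M_{>k-1}\subset\mathcal N_{k-1}$, the sequence

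$$0\to\mathcal M/\mathcal N_{k-1}\xrightarrow{\ \tau\ }\mathcal M/(\tau\mathcal N_{k-1}+\mathcal M_{>k})\to\mathcal M/(\tau\mathcal M+\mathcal M_{>k})\to0$$

is exact. Its first map reverses parity, and the part of parity $k$ of its last term has dimension $p_k$. Hence $V_k$ is a vector bundle over the space of earlier choices, with class

$$[V_k]=p_k+\sum_{k'<k}(-1)^{k-k'+1}[Q_{k'}].\tag{5}$$

Thus $\mathcal X_\mu$ is a tower of Grassmann bundles. It is either empty, or smooth, projective and irreducible. Let $t_{k1},\dots,t_{k\mu_k}$ be the Chern roots of $Q_k$, and put $h=\sum_{k,i}t_{ki}$. For $f\in\Lambda$, let $f(k+t)$ denote its value at the $m$ arguments $k+t_{ki}$.

**Lemma 8.** *There are power series $U_\mu(t)$, symmetric in each block $(t_{ki})_i$ and independent of $p$, such that $U_\mu(0)\ne0$ and*

$$Z_{\varphi_p}(n)\sim\sum_\mu n^{-c(\mu)/2}\int_{\mathcal X_\mu}f(k+t)\,U_\mu(t)\exp\Big(-\frac h2\log n\Big).\tag{6}$$

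**Proof.** Fix radii $0<\varepsilon_m<\varepsilon_{m+1}<\dots<1/8$. We move the contours in (3) in stages $k=m,m+1,\dots$. The exponential decay of $\gamma$ in vertical strips justifies each move.

Before stage $k$, some variables lie on circles $|x-k'|=\varepsilon_{k'}$ with $k'<k$. The others, which we call free, lie on the line $\operatorname{Re}x=k-1/4$. Move the free variables, one at a time, to $\operatorname{Re}x=k+1/4$.

The poles of $\omega$ are the odd integers, so two variables in this strip create no pole between them. The poles crossed are at $k$ and at points $k+(x'-k')$, with $x'$ on an earlier circle. All of them lie inside the circle $|x-k|=\varepsilon_k$. So each line is replaced by the new line minus this circle. Afterwards, the remaining free variables move to $\operatorname{Re}x=k+3/4$ without crossing a pole.

After stage $k_1$, the terms that still have a free variable are $O(n^{(\binom m2-k_1)/2})$. The other terms correspond to the patterns supported in $[m,k_1]$. The pattern $\mu$ occurs $m!/\prod_k\mu_k!$ times, with sign $(-1)^m$.

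In such a term, write the variables as $k+t_{ki}$, with $t_{ki}$ for the moment complex numbers. The function $\omega$ is even. It has a double zero at $0$, simple zeros at the other even integers, and simple poles at the odd integers. Therefore

$$\prod\gamma\prod\omega=U_\mu(t)\prod_k\frac{\prod_{i\neq j}(t_{ki}-t_{kj})}{\prod_i\chi_k(t_{ki})},\qquad\chi_k(u)=u^{p_k}\prod_{k'<k}\prod_j(u-t_{k'j})^{(-1)^{k-k'+1}},$$

where $U_\mu$ is holomorphic, block symmetric and free of zeros for $|t_{ki}|<1/4$.

Expand the holomorphic factors in homogeneous polynomials, and integrate the blocks from the largest $k$ downward. Since the radii increase with $k$, each integration extracts a coefficient at infinity. By (5), the series $\chi_k$ becomes $\chi_{V_k}$ when the earlier variables are read as Chern roots. By Lemma 4 and induction on the number of blocks, the contour integral divided by $(2\pi\sqrt{-1})^m\prod_k\mu_k!$ is the integral over $\mathcal X_\mu$. This includes the case $\mathcal X_\mu=\emptyset$, where both vanish. Absorbing the remaining constant into $U_\mu$ gives (6). □

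**Step 4. The powers of the logarithm.**

**Lemma 9.**

*(1) If $h^q\neq0$ in the cohomology of $\mathcal X_\mu$, then $q<\theta_{c(\mu)}$.*

*(2) If $\mu=\mu(e)$, then $\dim\mathcal X_\mu=\delta(e)$ and $\int_{\mathcal X_\mu}h^{\delta(e)}>0$.*

**Proof.** Choose $k_1$ with $\mu_k=0$ for $k>k_1$. Every chain is constant from $k_1$ on; call its last term $\mathcal N$. Sending a chain to $\mathcal M/\mathcal N$ defines a morphism $\pi$ from $\mathcal X_\mu$ to the Grassmannian of $m$-dimensional quotients of $\mathcal M/\mathcal M_{>k_1}$. The class $h$ is the pullback of the ample Plücker class.

(1) It suffices to show that $\dim\pi(\mathcal X_\mu)<\theta_{c(\mu)}$. Order the monomials $\tau^k\xi_j$ lexicographically by $(k,j)$. The *initial monomial* of a nonzero element is the smallest one that occurs in it.

The initial monomials of $\mathcal N$ are stable under $\tau$, and the remaining *standard* monomials form a basis of $\mathcal M/\mathcal N$. So there is $e\in\mathcal E$, the *type* of $\mathcal N$, such that the standard monomials are the $\tau^k\xi_j$ with $d_j\le k<d_j+e_j$.

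Since $\mathcal N+\mathcal M_{>k}\subset\mathcal N_k$, we have

$$\sum_{k'\le k}\mu_{k'}(e)=\dim\mathcal M/(\mathcal N+\mathcal M_{>k})\ \ge\ \sum_{k'\le k}\mu_{k'}\tag{7}$$

for all $k$. This gives $c(e)\le c(\mu)$. The odd part of $\mathcal M/\mathcal N$ has dimension $\sum_{k\text{ odd}}\mu_k(e)=\sum_{k\text{ odd}}\mu_k$. Hence $c(\mu)-c(e)$ is even, and $\delta(e)<\theta_{c(\mu)}$.

For each $j$, the module $\mathcal N$ contains a unique element

$$g_j=\tau^{d_j+e_j}\xi_j+(\text{a combination of standard monomials}).$$

The initial monomial of $g_j$ is not standard, and $\mathcal N$ is split. So the standard monomials in $g_j$ have degrees $d_j+e_j+2i$ with $i\ge0$. Together, the $g_j$ therefore have $\delta(e)$ possible coefficients.

These coefficients are regular functions on the locus of type $e$, which lies in a Schubert cell. They determine $\mathcal N$, because the $\tau^ig_j$ and $\mathcal M_{>k_1}$ span it. Thus the part of $\pi(\mathcal X_\mu)$ of type $e$ has dimension at most $\delta(e)$, which proves (1).

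(2) Let $\mathcal N$ be generated by the monomials $\tau^{d_j+e_j}\xi_j$. The chain $\mathcal N_k=\mathcal N+\mathcal M_{>k}$ belongs to $\mathcal X_\mu$. It is the only point of its fiber under $\pi$, because equality holds in (7). So $\pi$ is generically finite onto its image, and the top power of $h$ has positive integral.

At this chain, the kernel of $V_k\to Q_k$ has as a basis the $\tau^{d_j+e_j}\xi_j$ with $k-d_j-e_j\in\{0,2,\dots\}$. Therefore

$$\dim\mathcal X_\mu=\sum_k\mu_k(\operatorname{rank}V_k-\mu_k)=\delta(e).\qquad\square$$

Statement (A) follows from (6) and Lemma 9(1).

For (B), let $\mu=\mu(e)$. Each pattern is a multiset of $m$ integers, and only finitely many patterns have the value $c(e)$. Choose a symmetric polynomial that equals $1$ at $\mu$ and $0$ at the other such patterns, and let $f$ be a high power of it. Then $f(k+t)$ vanishes in the cohomology of the other varieties. By Lemma 7, this $f$ comes from some $p$. The coefficient of $n^{-c(e)/2}(\log n)^{\delta(e)}$ in (6) is

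$$\frac{(-1/2)^{\delta(e)}}{\delta(e)!}\,U_\mu(0)\int_{\mathcal X_\mu}h^{\delta(e)}\neq0 .$$

This completes the proof of Theorem 1. □

**Step 5. A finite-dimensional algebra.**

We turn to Theorem 2. Put $R(u)=\prod_{j=1}^L(u-d_j)$ and $\Pi(u)=\prod_{i=1}^m(u-x_i)$. For $k\ge0$, define $f_k\in\Lambda$ by

$$f_k=\sum_ix_i^kR(x_i)\prod_{j\ne i}\frac{x_i-x_j-1}{x_i-x_j}=-\oint u^k\,\frac{R(u)\Pi(u-1)}{\Pi(u)}\,\frac{du}{2\pi\sqrt{-1}},\tag{8}$$

where the integral is over a large circle. Let $J=\langle f_0,\dots,f_{m-1}\rangle\subset\Lambda$. When $d_1,\dots,d_L$ are treated as variables, we write $\tilde J\subset\Lambda[d]$ for the corresponding ideal. Let $x(e;d)$ be the multiset of the $m$ numbers $d_j+i$ with $0\le i<e_j$.

**Lemma 10.**

*(1) An element of $\Lambda[d]$ lies in $\tilde J$ if and only if it vanishes at every $x(e;d)$, identically in $d$.*

*(2) The minimal polynomial of $\binom m2-\sum_ix_i$ in $\Lambda/J$ is $\prod_N(z+N)^{\beta_N}$.*

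**Proof.** (1) Since $\Pi(u-1)/\Pi(u)=\prod_i(1-(u-x_i)^{-1})$, the part of $f_k$ of top degree in $x$ is $\sum_ix_i^{L+k}$. By a Vandermonde argument, $m$ consecutive power sums vanish together only at $0$. They therefore form a regular sequence in $\Lambda$, as noted by Conca, Krattenthaler, and Watanabe (2009). The quotient by them has dimension

$$L(L+1)\cdots(L+m-1)/m!=\operatorname{Card}\mathcal E.$$

So $\Lambda[d]/\tilde J$ is generated over $\mathbf C[d]$ by $\operatorname{Card}\mathcal E$ elements.

By (8), all $f_k$ vanish whenever $\Pi(u)$ divides $R(u)\Pi(u-1)$. This happens at $x(e;d)$, so evaluation gives a map $\Lambda[d]/\tilde J\to\mathbf C[d]^{\mathcal E}$. For generic $d$ the multisets $x(e;d)$ are distinct. Hence the square matrix of the values of the generators has nonzero determinant. It follows that the map is injective and that the generators form a basis. This proves (1), and it shows that $\dim\Lambda/J=\operatorname{Card}\mathcal E$.

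(2) Put $q_k=\operatorname{Card}\{j\mid d_j=k\}$. For $\mu=\mu(e)$, let $\mathcal F_\mu$ be the tower of Grassmann bundles in which $Q_{m-1}=0$ and $Q_k$ is a rank $\mu_k$ quotient of $Q_{k-1}\oplus\mathbf C^{q_k}$. We use $t_{ki}$ and $h$ as before. Since $\mu_{k-1}+q_k-\mu_k$ counts the $j$ with $d_j+e_j=k$, we have $\dim\mathcal F_\mu=\delta_0(e)$. By Lemma 4,

$$\dim H^*(\mathcal F_\mu)=\prod_k\binom{\mu_{k-1}+q_k}{\mu_k}=\operatorname{Card}\{e'\in\mathcal E\mid\mu(e')=\mu\}.$$

The homomorphism $f\mapsto f(k+t)$ from $\Lambda$ to $H^*(\mathcal F_\mu)$ sends $\Pi(u)$ to $\prod_k\chi_{Q_k}(u-k)$. Since $\chi_{Q_k}(u)$ divides $u^{q_k}\chi_{Q_{k-1}}(u)$, the image of $\Pi(u)$ divides that of $R(u)\Pi(u-1)$. So the homomorphism kills $J$.

Its image is a local Artinian algebra. By existence and uniqueness in Hensel's lemma, the image contains the coefficients of each factor $\chi_{Q_k}(u-k)$. The homomorphism is therefore surjective. Different patterns give different maximal ideals of $\Lambda$. The Chinese remainder theorem and the dimension count now give

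$$\Lambda/J\cong\prod_{\mu\in\mu(\mathcal E)}H^*(\mathcal F_\mu).$$

In the factor indexed by $\mu(e)$, the element $\binom m2-\sum_ix_i$ becomes $-c(e)-h$. Each $Q_k$ is a quotient of the trivial bundle of rank $\sum_{k'\le k}q_{k'}$, and these quotients embed $\mathcal F_\mu$ in a product of Grassmannians. Hence $h$ is ample, and $h^q\ne0$ exactly when $q\le\delta_0(e)$. □

**Step 6. Invariant differential operators.**

Introduce a new matrix $A^{(L+1)}$ of size $H^{(L+1)}\times H^{(1)}$. The polynomial in Definition 1 is then $g=\operatorname{tr}(A^{(1)}\cdots A^{(L+1)})$. The layers now form a cycle, and $g$ is invariant under $\mathcal G=\prod_sGL(H^{(s)},\mathbf C)$. Invariant operators on such cycles were studied by Oblomkov (2007), and our use of Capelli-type operators follows an idea of Lőrincz et al. (2017).

Write $g=\operatorname{tr}\Omega$, where $\Omega$ is the $m\times m$ product around the cycle starting at $s_0$, and put $d_0=m$. The Schur polynomials $s_\kappa=s_\kappa(\Omega)$, for partitions $\kappa$ with at most $m$ rows, form a basis of the invariant polynomials. Put

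$$x_i(\kappa)=i-1-\kappa_i,\qquad l_i=\kappa_i+m-i,\qquad\eta_\kappa=\frac{\prod_{i<j}(l_i-l_j)}{\prod_il_i!},\qquad[d]_\kappa=\prod_{(i,j)\in\kappa}(d+j-i).$$

The points $x(\kappa)$ are Zariski dense, so we may regard elements of $\Lambda$ as functions of $\kappa$. We use three standard facts; see Macdonald (1995, Chapter I) for the identities on Schur polynomials.

(i) We have $e^g=\sum_\kappa\eta_\kappa s_\kappa$. More generally, for each $\nu$ there is $f\in\Lambda$ with $s_\nu e^g=\sum_\kappa f(\kappa)\eta_\kappa s_\kappa$. Indeed, by the bialternant formula, the coefficient of $s_\kappa$ is $\det\big(1/(l_i-\nu_j-m+j)!\big)$. This is an alternating polynomial in $l$ divided by $\prod_il_i!$.

(ii) For each $f\in\Lambda$ there is an invariant differential operator $D_f$ of degree zero with $D_fs_\kappa=f(\kappa)s_\kappa$. To obtain it, let the center of the enveloping algebra of $\mathfrak{gl}_m$ act on the left of the first factor of $\Omega$, and apply the Harish-Chandra isomorphism.

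(iii) Give polynomials the inner product of the standard complex Gaussian measure, for which each variable is adjoint to its derivative. Then the $s_\kappa$ are orthogonal, and

$$\|s_\kappa\|^2=\prod_{j=0}^L[d_j]_\kappa .$$

This follows from the Frobenius character formula and Wick's formula. The vertex of width $d_j$ contributes the central element $\sum_\sigma d_j^{\,\mathrm{cycles}(\sigma)}\sigma$ of the group algebra of the symmetric group, which acts in the representation $\kappa$ by $[d_j]_\kappa$.

Let $\mathcal P$ be the space of $\mathcal G$-invariant differential operators with polynomial coefficients that are homogeneous of degree $-(L+1)$. For $P\in\mathcal P$, define $P_{\nu\kappa}$ and $f_P$ by

$$Ps_\nu=\sum_{|\kappa|=|\nu|-1}P_{\nu\kappa}s_\kappa,\qquad Pe^g=\sum_\kappa f_P(\kappa)\eta_\kappa s_\kappa .$$

Thus

$$f_P(\kappa)=\sum_{|\nu|=|\kappa|+1}P_{\nu\kappa}\,\eta_\nu/\eta_\kappa.\tag{9}$$

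**Lemma 11.** *We have $\{f_P\mid P\in\mathcal P\}=J$.*

**Proof.** We first show that every element of $J$ occurs. Let $P_0=g(\partial)$ be the adjoint of multiplication by $g$. By Pieri's rule and (iii), its entry $(\nu,\kappa)$ vanishes unless $\nu$ is $\kappa$ with a box added in some row $i$. In that case, with $x=x(\kappa)$, the entry is $\prod_{j=0}^L(d_j-x_i)$.

Put $P_{k+1}=[D_f,P_k]$ with $f=\sum_ix_i(x_i+1)/2$. Each commutator multiplies this entry by $x_i$. Moreover,

$$\frac{\eta_\nu}{\eta_\kappa}=\frac1{m-x_i}\prod_{j\neq i}\frac{x_i-x_j-1}{x_i-x_j},$$

and the right side vanishes when no box can be added in row $i$. By (8) and (9), $f_{P_k}=(-1)^Lf_k$. Since $f_{D_fP}=f\,f_P$ for all $f\in\Lambda$, every element of $J$ occurs.

For the converse we interpolate in the widths. By the first fundamental theorem, $\mathcal P$ is spanned by products of traces along closed walks in the matrices $A^{(s)}$ and $(\partial/\partial A^{(s)})^\top$, with all derivatives placed on the right. Let $P$ be such a product. Its adjoint $P^*$ is a product of the same kind. With $m$ fixed, both make sense for all integers $d_1,\dots,d_L\ge m$.

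Apply such an operator to a product of traces of powers of $\Omega$. Leibniz's rule gives a sum, whose form does not depend on $d$, of products of traces along closed walks in the $A^{(s)}$ alone. An empty walk at a vertex contributes its width. Hence $P_{\nu\kappa}$ and $P^*_{\kappa\nu}$ are polynomials in $d$ with rational coefficients. In the same way, $e^{-g}Pe^g$ is a finite $\mathbf C[d]$-linear combination of Schur polynomials, so $f_P\in\Lambda[d]$ by (i). By (iii),

$$P_{\nu\kappa}\prod_{j=0}^L[d_j]_\kappa=P^*_{\kappa\nu}\prod_{j=0}^L[d_j]_\nu.\tag{10}$$

Eqs. (9) and (10) are thus polynomial identities in $d_1,\dots,d_L$. The factors with $j=0$ are nonzero constants.

Fix $e\in\mathcal E$. Let $\kappa$ consist of consecutive blocks of $e_1,\dots,e_L$ equal rows, where the nonempty blocks have strictly decreasing row lengths. For $e_j>0$, let $i_j$ be the first row of block $j$, and put $d_j^*=x_{i_j}(\kappa)$.

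If $|\nu|=|\kappa|+1$, then $\nu_i>\kappa_i$ for some row $i$, lying in a block $j$. So $\nu$ contains the box $(i_j,\kappa_{i_j}+1)$, which is not in $\kappa$. Hence $\nu$ has more boxes than $\kappa$ on the diagonal through this box. This means that $[d_j]_\nu$ vanishes at $d_j=d_j^*$ to a higher order than $[d_j]_\kappa$. By (10), $d_j-d_j^*$ divides $P_{\nu\kappa}$.

By (9), $f_P(\kappa)=0$ whenever $d_j=d_j^*$ for all $j$ with $e_j>0$. For such $d$ we have $x(\kappa)=x(e;d)$. As the row lengths vary, these $d$ form a Zariski dense subset of $\mathbf C^L$. Therefore $f_P$ vanishes at $x(e;d)$ identically in $d$. By Lemma 10(1), $f_P\in\tilde J$. Specializing to the actual widths gives $f_P\in J$. □

Now consider a functional equation

$$(z+1)b(z)g^z=P(z)g^{z+1}.$$

The Euler operator of $A^{(1)}$ acts on $g^{z+1}$ by $z+1$, so we can eliminate $z$ from $P(z)$. We then take the homogeneous component of degree $-(L+1)$ and average over the unitary subgroup of $\mathcal G$. Thus we may assume that $P\in\mathcal P$.

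The equation holds if and only if it holds for $z=0,1,2,\dots$. Dividing by $(z+1)!$ and summing, we see that it is equivalent to $f_P(\kappa)=b(|\kappa|)$ for all $\kappa$. We have $|\kappa|=\binom m2-\sum_ix_i(\kappa)$. By Lemma 11, a functional equation exists exactly when

$$b\Big(\binom m2-\sum_ix_i\Big)\in J.$$

Theorem 2 now follows from Lemma 10(2). □

## 5. Conclusions

For linear networks of any depth, widths and true rank, we have found all poles of the zeta function with their orders, and the Bernstein–Sato polynomial of the ideal of true parameters with its multiplicities. Both are read from the finite set $\mathcal E$. The formula of Aoyagi (2024) corresponds to the minimizers of $c$, where the counts $\delta$ and $\delta_0$ coincide. Away from the minimizers they can differ, and a higher pole can have a larger order than the first one.

The results have three limits. A special prior can lower the order of a pole other than the largest. Near a true parameter that is not deepest, Theorem 1 gives only upper bounds. The expansion concerns the deterministic integral $Z_\varphi(n)$, and we do not claim an expansion to all orders of the free energy of a random sample.
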